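\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\def\xdag{x^\dagger}
\def\udag{u^\dagger}
\def\ydel{y^\delta}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Globally convergent regularization of nonlinear inverse problems via matrix quasisolutions and trust region subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a regularization method for inverse problems with a bilinear all-at-once formulation that consists of polynomially many quadratic trust region subproblems. It needs no initial guess, source condition or smallness assumption. The idea is to let the unknown coefficient in Ivanov's method take symmetric matrices as values. We prove that the resulting problem is dual, without gap, to a family of indefinite trust region subproblems, and that a multiplier iteration solves it globally. Its approximate solutions converge if and only if the coefficient remains identifiable among operator valued ones, and their error is bounded by the corresponding modulus of stability. We estimate this modulus for two severely ill-posed problems. For the Navier--Stokes equations backward in time, the method attains the optimal convergence rate. For the Calder\'on problem in Schr\"odinger form, with Neumann data on a small part of the boundary, it yields an exact convex reformulation and a convergence rate, which is linear if there are finitely many unknowns.
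\end{abstract}

\section{Introduction}
Our aim is to determine a coefficient $x\in X$, together with a state $u\in V$, in
\begin{equation}\label{Fxy}
F(x,u):=Ax+Du+B(x\otimes u)=y,
\end{equation}
given data $\ydel$ with $\|y-\ydel\|\le\delta$. Here $X,V,Y$ are real separable Hilbert spaces, $X\otimes V$ is the Hilbert tensor product, and $A,D,B$ are bounded linear operators into $Y$. Equation \eqref{Fxy} contains both the model and the observations, cf.\ \cite{K16}. It covers linear PDEs in which the unknown coefficient enters affinely. Polynomial nonlinearities can be brought into this form by treating products as additional states, see Section \ref{sec:ex}.

We assume that \eqref{Fxy} has a solution with $\|\xdag\|^2,\|\udag\|^2\le\rho$. The quasisolutions in the sense of Ivanov \cite{Ivanov62} are the global minimizers of
\begin{equation}\label{Ivanov}
\min\{\|F(x,u)-\ydel\|\,:\,\|x\|^2\le\rho,\ \|u\|^2\le\rho\}.
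\end{equation}
The bound $\rho$ may be arbitrarily large. We rescale the norms of $X$ and $V$ so that $\rho=1$, and allow all constants to depend on this scaling.

Quasisolutions inherit every conditional stability estimate of the inverse problem, but \eqref{Ivanov} is nonconvex. Kaltenbacher, Rendl and Resmerita \cite{KRR}, working with the reduced formulation, proposed to compute them from a sequence of indefinite quadratic trust region subproblems, each of which can be solved globally \cite{RW}. They proved local convergence if the Hessian of the Lagrangian is positive definite at the minimizer. This raises the question whether trust region subproblems can deliver the accuracy of a quasisolution without a good starting point and without such a hypothesis.

General convergence results for iterative methods rest on a small source element, a tangential cone condition or range invariance, cf., e.g., \cite{Ramlau,KP,K22}. Globally convergent methods have been designed for particular problems, using a known Carleman weight \cite{BBE,KL} or, for finitely many unknowns, monotonicity and convexity \cite{H23,H26}. Tensorial lifting \cite{BB,APS} applies to general bilinear problems, but its guarantees again need source conditions. Their validity for the Calder\'on problem is left open in \cite{APS}.

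We instead enlarge the admissible set in \eqref{Ivanov}. For example, $-\Delta u+xu=f$ is replaced by the system $-\Delta U+QU=fe$, where $Q$ has symmetric matrices as values and $e$ is a fixed unit vector. The reconstruction is $\langle Qe,e\rangle$. Our results are as follows.
\begin{itemize}
\item For \emph{every} problem \eqref{Fxy}, the enlarged Ivanov problem can be solved globally by polynomially many trust region subproblems (Theorems \ref{th:dual} and \ref{th:alg}).
\item Its approximate solutions converge to $\xdag$ if and only if uniqueness persists for operator valued coefficients (Theorem \ref{th:conv}). Every stability estimate whose constants do not depend on the matrix size is a convergence rate for the algorithm (Corollary \ref{cor:main}).
\item Such estimates hold for the backward Navier--Stokes problem, with the optimal rate, and for the Calder\'on problem with partial data (Theorems \ref{th:ns} and \ref{th:cal}).
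\end{itemize}
The algorithm is the same in all cases. It does not use the weights or special solutions that occur in the stability proofs.

\section{Regularizing property of matrix quasisolutions}\label{sec:reg}
Let $(\phi_i)_{i\ge1}$ and $(\psi_j)_{j\ge1}$ be orthonormal bases of $X$ and $V$. Let $K$ be a real separable Hilbert space with norm $|\cdot|$, and $e\in K$ a unit vector. An \emph{operator pair} $P=(Q,U)$ over $(K,e)$ consists of selfadjoint operators $Q_i\in L(K)$ and vectors $U_j\in K$ with
\begin{equation}\label{pair}
\sum_{i\ge1}Q_i^2\preceq I,\qquad \sum_{j\ge1}|U_j|^2\le1 .
\end{equation}
Thus $Q=\sum\phi_i\otimes Q_i$ is a contraction from $K$ to $X\otimes K$, and $U=\sum\psi_j\otimes U_j$ lies in the unit ball of $V\otimes K$. In particular the notion does not depend on the bases. We call $P$ a \emph{matrix pair} if $\dim K<\infty$. Its \emph{mean} is
\[
x(P)=\sum_{i\ge1}\langle Q_ie,e\rangle\phi_i\in X,\qquad \|x(P)\|\le1 .
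\]

Put $\mathcal H=(\R\oplus X)\otimes(\R\oplus V)=\R\oplus X\oplus V\oplus(X\otimes V)$ and
\[
L^\delta:\mathcal H\to Y,\qquad L^\delta(t,x,u,z)=-t\ydel+Ax+Du+Bz .
\]
Giving the index $0$ to the summands $\R$, we identify $\mathcal H\otimes K$ with the square summable arrays $(w_{ij})_{i,j\ge0}$ in $K$. Linear operators act on tensor products with $K$ componentwise, which preserves their norms. With $Q_0=I$ and $U_0=e$, the array and the residual of a pair are
\[
w(P)_{ij}=Q_iU_j,\qquad r^\delta(P)=\|L^\delta w(P)\|_{Y\otimes K}.
\]
Note that $\|w(P)\|\le2$. For exact data we write $L$ and $r$, so $|r(P)-r^\delta(P)|\le\delta$. For $K=\R$ we recover the admissible points and the cost function of \eqref{Ivanov}.

The arrays of pairs are essentially characterized by conditions that are linear in their Gram matrices.

\begin{lemma}\label{lem:gram}
The array $w=w(P)$ of an operator pair satisfies
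\begin{equation}\label{gram}
\begin{aligned}
&|w_{00}|=1,\qquad \sum_{j\ge0}|w_{0j}|^2\le2,\qquad
\langle w_{0j},w_{ik}\rangle=\langle w_{ij},w_{0k}\rangle\quad\mbox{for all }i,j,k,\\
&\sum_{i\ge1}\Bigl|\sum_ja_jw_{ij}\Bigr|^2\le\Bigl|\sum_ja_jw_{0j}\Bigr|^2
\quad\mbox{for all finitely supported real }(a_j).
\end{aligned}
\end{equation}
Conversely, let an array $w$ in some Hilbert space satisfy \eqref{gram}, and let $\Pi$ be the orthogonal projection onto $K=\overline{\mathrm{span}}\{w_{0j}:j\ge0\}$. Then there is an operator pair $P$ over $(K,w_{00})$ with $w(P)=\Pi w$. In particular,
\[
r^\delta(P)\le\|L^\delta w\|,\qquad x(P)=\sum_{i\ge1}\langle w_{i0},w_{00}\rangle\phi_i .
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{pair} and selfadjointness. For the converse, set $U_j=w_{0j}$ and $Q_i\sum_ja_jw_{0j}=\Pi\sum_ja_jw_{ij}$. By the last condition in \eqref{gram}, the $Q_i$ are well defined and extend to $K$ with $\sum_i|Q_iv|^2\le|v|^2$. By the third condition they are selfadjoint. Finally, $\Pi$ commutes with $L^\delta$, since the two act on different factors.
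\end{proof}

Let $X_n\subseteq X$ and $V_n\subseteq V$ have finite dimensions $p$ and $n$. When working with these spaces we choose the bases so that their first elements span them. A pair is \emph{discrete} if $Q_i=0$ for $i>p$ and $U_j=0$ for $j>n$. Put
\begin{equation}\label{mu}
\mu=\min\{r^\delta(P)\,:\,P\mbox{ is a discrete operator pair}\}.
\end{equation}
By Lemma \ref{lem:gram} it suffices to consider $\dim K\le n+1$, so the minimum exists by compactness. We call the minimizing matrix pairs \emph{matrix quasisolutions}. The only requirement on the discretization is
\begin{equation}\label{disc}
\exists\, x_n\in X_n,\ u_n\in V_n:\quad \|x_n\|,\|u_n\|\le1,\quad\|F(x_n,u_n)-y\|\le\delta .
\end{equation}
It implies $\mu\le2\delta$. Convergence of exact and inexact matrix quasisolutions is therefore governed by the following result.

\begin{theorem}\label{th:conv}
The following are equivalent.
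\begin{itemize}
\item[(a)] Every operator pair with $r(P)=0$ has mean $\xdag$.
\item[(b)] For every sequence of matrix pairs with $r(P^k)\to0$ we have $x(P^k)\rightharpoonup\xdag$.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a) and put $w^k=w(P^k)$. Every subsequence has a further subsequence along which all products $\langle w^k_{ij},w^k_{i'j'}\rangle$ converge. The limit is a positive semidefinite kernel, hence the Gram matrix of an array $w$ in some Hilbert space. By Fatou's lemma, $\|w\|\le2$ and \eqref{gram} holds. Moreover,
\[
\Bigl|\sum z_{ij}w^k_{ij}\Bigr|\to\Bigl|\sum z_{ij}w_{ij}\Bigr|\qquad\mbox{for all }z\in\mathcal H,
\]
because this is true for finitely supported $z$ and both sides are $2$-Lipschitz in $z$. For $z=L^*v$, $v\in Y$, the left hand side is at most $\|v\|\,r(P^k)$. Hence $Lw=0$. Lemma \ref{lem:gram} and (a) give
$\langle\xdag,\phi_i\rangle=\langle w_{i0},w_{00}\rangle=\lim\langle x(P^k),\phi_i\rangle$ for all $i$. Since the means are bounded, (b) follows.

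Assume (b) and let $r(P)=0$. Take orthogonal projections $\Pi_k$ of finite rank on $K$ that fix $e$ and converge strongly to $I$. Then $\Pi_kQ_i\Pi_k$ and $\Pi_kU_j$ define matrix pairs $P^k$ with $x(P^k)=x(P)$. As $Q$ is a contraction, $w(P^k)\to w(P)$ in norm. Thus $r(P^k)\to0$ and $x(P)=\xdag$.
\end{proof}

Under (a), the inverse problem has an exact convex reformulation. Indeed, \eqref{gram} and $\|Lw\|^2=0$ define a convex set of Gram matrices, and by Lemma \ref{lem:gram} each of its elements contains the coefficients of $\xdag$ as the entries $\langle w_{i0},w_{00}\rangle$.

To state rates, fix a continuous seminorm $\|\cdot\|_*$ on $X$ and define the \emph{matrix modulus}
\begin{equation}\label{omega}
\omega(\eps)=\sup\{\|x(P)-\xdag\|_*\,:\,P\mbox{ is a matrix pair with }r(P)\le\eps\}.
\end{equation}
If $\|\cdot\|_*$ is the norm of a space into which $X$ is compactly embedded, Theorem \ref{th:conv} says that $\omega(\eps)\to0$ as $\eps\to0$ exactly when (a) holds.

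\begin{remark}
The construction of operators from a Gram matrix in Lemma \ref{lem:gram} is a standard device of noncommutative polynomial optimization \cite{HKM,PNA}. Turning identifiability proofs into guarantees for semidefinite relaxations is the guiding idea of the sum-of-squares method \cite{BS}. Extensions of the parameter space also appear in \cite{K22}, where uniqueness is lost and then restored by a penalty. In our examples the extension preserves uniqueness.
\end{remark}

\section{Computation of matrix quasisolutions}\label{sec:comp}
\subsection{Duality with trust region subproblems}
The Gram matrix $\Gamma$ of an array $(w_{ij})_{0\le i\le p,\,0\le j\le n}$ consists of the blocks $\Gamma_{ii'}=(\langle w_{ij},w_{i'j'}\rangle)_{j,j'}$ of order $n+1$. We have $\|L^\delta w\|^2=\tr(S\Gamma)$, where $S$ is the Galerkin matrix of $(L^\delta)^*L^\delta$. Define the affine map
\[
G(\Gamma)=\Bigl(\tr\Gamma_{00}-2,\ \ \sum_{i=1}^p\Gamma_{ii}-\Gamma_{00},\ \ (\Gamma_{0i}-\Gamma_{i0})_{i=1}^p\Bigr)\in\R\times\mathrm{Sym}\times\mathrm{Skew}^p .
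\]
The symmetric and skew symmetric matrices carry the Frobenius inner product. The cone of multipliers and its polar cone are
\[
\mathcal C=\R_+\times\mathrm{Sym}_+\times\mathrm{Skew}^p,\qquad
\mathcal C^\circ=\R_-\times\mathrm{Sym}_-\times\{0\},
\]
where $\mathrm{Sym}_\pm$ are the semidefinite cones. Let $\mathcal M$ be the set of all $\Gamma\succeq0$ with upper left entry $1$ and $\tr\Gamma\le4$. Then \eqref{gram} is equivalent to $\Gamma\in\mathcal M$ and $G(\Gamma)\in\mathcal C^\circ$.

For $\lambda\in\mathcal C$ consider, for real arrays $w\in\R^{(p+1)(n+1)}$, the problem
\begin{equation}\label{TRS}
\Phi(\lambda)=\min\bigl\{w^TSw+\langle\lambda,G(ww^T)\rangle\,:\,w_{00}=1,\ \|w\|\le2\bigr\}.
\end{equation}
In the entries other than $w_{00}$, this is a quadratic trust region subproblem with radius $\sqrt3$ and, in general, indefinite Hessian. It can be solved by the eigenvalue method of \cite{RW}, and its complexity is polynomial \cite{Ye}.

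\begin{theorem}\label{th:dual}
For all $A,D,B$ and all data, $\ \sup_{\lambda\in\mathcal C}\Phi(\lambda)=\mu^2$.
\end{theorem}
\begin{proof}
The set $\mathcal M$ is compact and convex, and its extreme points have rank one. Indeed, if $\Gamma$ has rank at least two, the symmetric matrices whose range lies in that of $\Gamma$ form a space of dimension at least three. This space contains some $E\neq0$ with vanishing trace and upper left entry, and $\Gamma\pm tE\in\mathcal M$ for small $t$. Therefore, as in \cite{RW},
\[
\Phi(\lambda)=\min_{\Gamma\in\mathcal M}\ \tr(S\Gamma)+\langle\lambda,G(\Gamma)\rangle .
\]
The minimax theorem gives
\begin{equation}\label{SDP}
\sup_{\lambda\in\mathcal C}\Phi(\lambda)=\min\{\tr(S\Gamma)\,:\,\Gamma\in\mathcal M,\ G(\Gamma)\in\mathcal C^\circ\}.
\end{equation}
By the two parts of Lemma \ref{lem:gram}, the right hand side equals $\mu^2$.
\end{proof}

\begin{remark}
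Let $w=(1,x)\otimes\hat u$ with $\hat u=(1,u)$. The component $\Lambda\in\mathrm{Sym}_+$ of $\lambda$ then contributes $(\hat u^T\Lambda\hat u)(\|x\|^2-1)$ to \eqref{TRS}. So the scalar Lagrange multiplier of \cite{KRR} has become a nonnegative quadratic form in the state. Related multipliers are used to bound the performance of photonic designs \cite{KM}.
\end{remark}

\subsection{Recovering a matrix pair}
An iteration satisfies the constraint in \eqref{SDP} only approximately. The next lemma restores feasibility. From now on $\ell>0$ is an upper bound for $\|L^\delta\|$. It can be chosen independently of $\delta\le1$ and of the discretization.

\begin{lemma}\label{lem:round}
Let $0<\eta\le1$ and $\beta=\eta^2/(n+1)$, and let $\Gamma\in\mathcal M$ satisfy $\dist(G(\Gamma),\mathcal C^\circ)\le\eta\beta$. Put $M=\Gamma_{00}+\beta I$ and denote the columns of $M^{1/2}$ by $m_0,\dots,m_n$. Then
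\begin{equation}\label{round}
e=\frac{m_0}{\sqrt{1+\beta}},\qquad U_j=\frac{m_j}{\sqrt{1+\eta^2}},\qquad
Q_i=\frac{M^{-1/2}(\Gamma_{0i}+\Gamma_{i0})M^{-1/2}}{2+\eta}
\end{equation}
define a discrete matrix pair $P$ with $r^\delta(P)\le\sqrt{\tr(S\Gamma)}+4\ell\eta$.
\end{lemma}
\begin{proof}
We write an array as a tuple of matrices $(W_0,\dots,W_p)$, where $W_i$ has the columns $w_{ij}$. Choose such a tuple with $\Gamma_{ii'}=W_i^TW_{i'}$. Append the rows $\sqrt\beta I$ to $W_0$ and zero rows to the other $W_i$, and call the results $\tilde W_i$. This changes the array by $\eta$ in norm. Since $\tilde W_0^T\tilde W_0=M$, the matrix $J=\tilde W_0M^{-1/2}$ is an isometry. With $T_i=M^{-1/2}\Gamma_{0i}M^{-1/2}$, the array
\[
w'=(J^T\tilde W_i)_{i=0}^p=(M^{1/2},T_1M^{1/2},\dots,T_pM^{1/2})
\]
thus satisfies $\|L^\delta w'\|\le\sqrt{\tr(S\Gamma)}+\ell\eta$.

For a tuple $(E_i)_{i=1}^p$ we use the norm $\|E\|_c=\|\sum E_i^TE_i\|^{1/2}$. From
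\[
M^{1/2}\Bigl(\sum_{i\ge1} T_i^TT_i\Bigr)M^{1/2}\preceq\sum_{i\ge1}\Gamma_{ii}\preceq\Gamma_{00}+\eta\beta I\preceq M
\]
we get $\|T\|_c\le1$. Since $M\succeq\beta I$ and $\sum_i\|\Gamma_{0i}-\Gamma_{i0}\|_F^2\le(\eta\beta)^2$, the tuple of skew parts of the $T_i$ has norm at most $\eta/2$. The tuple of symmetric parts is $(1+\eta/2)Q$. Hence $\|Q\|_c\le1$ and $\|Q-T\|_c\le\eta$. Furthermore $|m_0|^2=1+\beta$ and $\sum_{j\ge1}|m_j|^2\le1+\eta\beta+n\beta\le1+\eta^2$. So $P$ is a matrix pair.

Let $\hat U$ have the columns $e,U_1,\dots,U_n$, and put $R=\hat U-M^{1/2}$. Then $\|\hat U\|_F\le\sqrt2$ and $\|R\|_F\le\eta^2/\sqrt2$. Consequently
\[
w(P)-w'=\bigl(R,(T_iR)_{i\ge1}\bigr)+\bigl(0,((Q_i-T_i)\hat U)_{i\ge1}\bigr)
\]
has norm at most $\eta^2+\sqrt2\,\eta\le3\eta$.
\end{proof}

\subsection{Algorithm}
We apply projected supergradient ascent to $\Phi$ and average the solutions of the subproblems, cf.\ \cite{NO} for this technique.

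\begin{algorithm}\label{alg}\mbox{}
\begin{algorithmic}[1]
\STATE Given $\eta\in(0,1]$, put $\beta=\eta^2/(n+1)$, $\tau=\ell^2\eta^2/15$, $\lambda^0=0$, $k=0$
\REPEAT
\STATE Find a feasible $w^k$ for \eqref{TRS} with $\lambda=\lambda^k$ and cost at most $\Phi(\lambda^k)+\tau$
\STATE Put $\lambda^{k+1}=\mathrm{Proj}_{\mathcal C}\bigl(\lambda^k+\tau G(w^k(w^k)^T)\bigr)$ and increase $k$ by one
\UNTIL{$\|\lambda^k\|\le k\tau\eta\beta$}
\STATE With $N=k$ and $\Gamma=\frac1N\sum_{k<N}w^k(w^k)^T$, return the pair $\hat P$ from \eqref{round}
\end{algorithmic}
\end{algorithm}

The reconstruction itself can be obtained without forming $\hat P$, since \eqref{round} gives
\[
x(\hat P)=\frac{2}{(2+\eta)(1+\beta)}\ \frac1N\sum_{k<N}\sum_{i=1}^pw^k_{i0}\,\phi_i .
\]

\begin{theorem}\label{th:alg}
For all $A,D,B$ and all data, Algorithm \ref{alg} stops after
\[
N\le\Bigl\lceil30\Bigl(1+\frac{\mu^2}{\ell^2\eta^2}\Bigr)\frac{(n+1)^2}{\eta^6}\Bigr\rceil
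\]
trust region subproblems and returns a discrete matrix pair with $r^\delta(\hat P)\le\mu+5\ell\eta$.
\end{theorem}
\begin{proof}
Let $w$ be feasible for \eqref{TRS}, with blocks $w_i\in\R^{n+1}$. The three components of $G(ww^T)$ have squared norms at most $4$, $\|w\|^4\le16$ and $2|w_0|^2\sum_{i\ge1}|w_i|^2\le8$. So $G^k=G(w^k(w^k)^T)$ satisfies $\|G^k\|^2\le28$. Theorem \ref{th:dual} gives $\|L^\delta w^k\|^2+\langle\lambda^k,G^k\rangle\le\mu^2+\tau$. As the projection does not increase norms,
\[
\|\lambda^{k+1}\|^2\le\|\lambda^k\|^2+2\tau\bigl(\mu^2+15\tau-\|L^\delta w^k\|^2\bigr).
\]
After any number $N$ of steps we therefore have
\[
\|\lambda^N\|^2+2\tau\sum_{k<N}\|L^\delta w^k\|^2\le2\tau N(\mu^2+\ell^2\eta^2).
\]
Hence the stopping test is passed once $N\ge2(\mu^2+\ell^2\eta^2)/(\tau\eta^2\beta^2)$, which is the stated bound. The same inequality gives $\tr(S\Gamma)\le\mu^2+\ell^2\eta^2$.

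By Moreau's decomposition, $\lambda^k+\tau G^k-\lambda^{k+1}\in\mathcal C^\circ$. Summing over $k$ yields $G(\Gamma)-\lambda^N/(N\tau)\in\mathcal C^\circ$. Thus $\dist(G(\Gamma),\mathcal C^\circ)\le\eta\beta$ on termination, and Lemma \ref{lem:round} applies.
\end{proof}

\begin{corollary}\label{cor:main}
Let $0<\delta\le\ell$ and assume \eqref{disc}. Run Algorithm \ref{alg} with $\eta=\delta/\ell$ and put $\hat x^\delta=x(\hat P)$. Then at most $\lceil150(n+1)^2(\ell/\delta)^6\rceil$ trust region subproblems are solved, and
\[
\|\hat x^\delta-\xdag\|_*\le\omega(8\delta).
\]
Under condition (a) of Theorem \ref{th:conv}, $\hat x^\delta\rightharpoonup\xdag$ as $\delta\to0$.
\end{corollary}
\begin{proof}
We have $\mu\le2\delta$, hence $r^\delta(\hat P)\le7\delta$ and $r(\hat P)\le8\delta$.
\end{proof}

The step count serves to show that the effort is polynomial. We make no claim about practical efficiency and report no numerical tests. Also, $\hat x^\delta$ need not minimize \eqref{Ivanov}. It obeys the error bound $\omega(8\delta)$, while the minimizers of \eqref{Ivanov} obey $\omega(2\delta)$.

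\begin{remark}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time method has the guarantee of Corollary \ref{cor:main} with the supremum in \eqref{omega} restricted to $K=\R$. Take a circuit of NAND gates with $m$ wires and exactly one satisfying input. For $x,u\in\R^m$ and $\rho=m$, impose $u=x$, $x_iu_i=x_i$, $x_{\rm out}=1$, and $x_k=1-x_iu_j$ for each gate. A residual $\eps$ forces every $x_i$ to lie within $2(1+\sqrt m)\eps$ of $\{0,1\}$. For $\eps\le c/\sqrt m$ the rounded vector solves the system. Hence $\|x-\xdag\|\le Cm\eps$ for all admissible $(x,u)$, this being trivial for larger $\eps$. Such a method would thus find the satisfying input, which implies $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.
\end{remark}

\section{Applications}\label{sec:ex}
In this section $P=(Q,U)$ is a matrix pair with $r(P)\le\eps$, where $\eps>0$ is small, and
\[
h=Qe-\xdag\otimes e\in X\otimes K,\qquad W=U-\udag\otimes e\in V\otimes K .
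\]
Both have norm at most $2$. Since $x(P)-\xdag=\langle h,e\rangle_K$, it suffices to estimate $h$. We omit $K$ in the notation of norms, and the constants $C,c>0$ never depend on $K$ or $P$. Linear estimates between Hilbert space norms carry over to $K$-valued functions by summing over the components. So do interpolation inequalities, by H\"older's inequality.

\begin{lemma}\label{lem:mult}
Let $X$ consist of continuous functions on a domain $\mathcal O$, with $\|x\|_\infty\le c_X\|x\|$. Then pointwise multiplication extends to a bounded operator $X\otimes L^2(\mathcal O)\to L^2(\mathcal O)$. The matrices $Q(\xi)=\sum_i\phi_i(\xi)Q_i$ are symmetric and have spectral norm at most $c_X$.
\end{lemma}
\begin{proof}
Evaluation at $\xi$ has norm at most $c_X$, so $\sum_i\phi_i(\xi)^2\le c_X^2$. Apply the Cauchy--Schwarz inequality to $\sum_i\phi_i(\xi)z_i(\xi)$ with $z_i\in L^2(\mathcal O)$, and to $\sum_i\phi_i(\xi)Q_iv$ with $v\in K$.
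\end{proof}

For vector fields the lemma applies to each component. A product $xu$ in \eqref{Fxy} becomes $Q(\xi)U(\xi)$ in $Lw(P)$, and
\begin{equation}\label{diff}
QU-\xdag\udag e=QW+h\udag .
\end{equation}
Thus $(h,W)$ approximately solves a \emph{linear} system whose coefficients are bounded independently of its size.

\subsection{A nonlinear integral equation}
We begin with the test problem $\int_0^tf(x(s))\,ds=y(t)$, $f(x)=x+10x^3$, of \cite{KRR}, posed here in $X=H^1(0,1)$. With $V=X^2$ and $Y=L^2(0,1)^3$ it reads
\[
u^1-x=0,\qquad u^2-xu^1=0,\qquad\int_0^t(x+10xu^2)\,ds=y(t),
\]
where the superscripts label the two states. Truncated cosine series give \eqref{disc} with $p,n=O(1/\delta)$.

\begin{proposition}
For this problem, $\|\hat x^\delta-\xdag\|_{L^2}\le C\sqrt\delta$.
\end{proposition}
\begin{proof}
By the product rule and Lemma \ref{lem:mult}, multiplication is bounded from $H^1\otimes H^1$ to $H^1$. So $g=Qe+10QU^2-f(\xdag)e$ is bounded in $H^1$. Its primitive has $L^2$ norm at most $\eps$, whence $\|g\|_{L^2}\le C\sqrt\eps$ by interpolation. The first two equations show that $g$ differs from $(f(Q)-f(\xdag))e$ by $O(\eps)$ in $L^2$. Since $Q(t)$ is symmetric and $f'\ge1$, the spectral theorem gives $|(f(Q(t))-f(\xdag(t)))e|\ge|h(t)|$. Hence $\omega(\eps)\le C\sqrt\eps$.
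\end{proof}

\subsection{The Navier--Stokes equations backward in time}
Let $d\in\{2,3\}$, $T>0$ and $s\ge2$. In this subsection $H^s$ denotes the Sobolev space of divergence free fields on the torus $\mathbb T^d$, and $\mathbb P$ is the Leray projection. We wish to recover a flow, in particular its initial state, from its velocity $y_T$ at time $T$, measured with $L^2$ error at most $\delta$. The viscosity is scaled to one. Take
\[
X=V=L^2(0,T;H^{s+1})\cap H^1(0,T;H^{s-1}).
\]
This space embeds into $C([0,T];H^s)$, so Lemma \ref{lem:mult} applies. The problem takes the form \eqref{Fxy} as
\begin{equation}\label{ns}
x-u=0,\qquad\partial_tu-\Delta u+\mathbb P(x\cdot\nabla u)=0,\qquad u(T)=y_T,
\end{equation}
with $Y=X\times L^2(0,T;L^2)\times L^2$.

\begin{theorem}\label{th:ns}
For \eqref{ns}, condition \eqref{disc} holds with dimensions polynomial in $1/\delta$. There are $C,\theta>0$, depending only on $d,s,T,\rho$, such that for small $\delta$
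\[
\|\hat x^\delta(0)-\xdag(0)\|_{L^2}\le C|\log\delta|^{-s/2},\qquad
\|\hat x^\delta(t)-\xdag(t)\|_{L^2}\le C\delta^{\theta t}\quad(0<t\le T).
\]
No method achieves a better order in the first estimate uniformly over the solutions in the ball.
\end{theorem}
\begin{proof}
\emph{Stability.} We have $\|h-W\|_X\le\eps$ and $\|W(T)\|_{L^2}\le\eps$. By \eqref{diff},
\[
\|\partial_tW-\Delta W+\mathcal BW\|_{L^2(0,T;L^2)}\le C\eps,\qquad
\mathcal BZ:=\mathbb P(Q\cdot\nabla Z+Z\cdot\nabla\udag).
\]
Lemma \ref{lem:mult} and the embedding $H^1\subset L^4$ give $\|\mathcal B(t)Z\|_{L^2}\le C\|Z\|_{H^1}$. Let $Z\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ solve the linear parabolic problem
\[
\partial_tZ-\Delta Z+\mathcal BZ=0,\qquad Z(0)=W(0).
\]
From here on $\|\cdot\|$ is the $L^2$ norm. The energy estimate gives $\sup_t\|W(t)-Z(t)\|\le C\eps$. So it suffices to bound $Z$, knowing that $\|Z(T)\|\le C\eps$ and $\|Z(0)\|_{H^s}\le C$. We may assume $Z(0)\ne0$.

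Write the equation as $Z'+\mathcal AZ=g$ with $\mathcal A=I-\Delta$ and $\|g\|\le C\|Z\|_{H^1}$. As long as $Z\neq0$, the quotient $\mathcal N=\langle\mathcal AZ,Z\rangle/\|Z\|^2\ge1$ satisfies
\[
\frac{\mathcal N'}2=\frac{-\|\mathcal AZ-\mathcal NZ\|^2+\langle g,\mathcal AZ-\mathcal NZ\rangle}{\|Z\|^2}\le\frac{\|g\|^2}{4\|Z\|^2}\le C\mathcal N .
\]
Hence $\mathcal N(t')\le C\mathcal N(t)$ for $t\le t'$. Moreover,
\[
\frac{\mathcal N}2-C\ \le\ -\frac{d}{dt}\log\|Z\|=\mathcal N-\frac{\langle g,Z\rangle}{\|Z\|^2}\ \le\ C\mathcal N .
\]
So $Z$ never vanishes, and integration over $(t,T)$ and $(0,t)$ yields
\begin{equation}\label{two}
\|Z(t)\|\le C\eps\exp(C_0\mathcal N(t)),\qquad\|Z(t)\|\le C\exp(-ct\mathcal N(t)).
\end{equation}
If $\mathcal N(t)\le|\log\eps|/(2C_0)$, the first bound gives $\|Z(t)\|\le C\sqrt\eps$. Otherwise the second gives $\|Z(t)\|\le C\eps^{ct/(2C_0)}$. For $t=0$, in this second case, we use instead the inequality $\|Z\|_{H^1}\le\|Z\|^{1-1/s}\|Z\|_{H^s}^{1/s}$, which gives
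\[
\|Z(0)\|\le\mathcal N(0)^{-s/2}\|Z(0)\|_{H^s}\le C|\log\eps|^{-s/2}.
\]
Both estimates now follow from Corollary \ref{cor:main}.

\emph{Discretization.} Products of $\cos(j\pi t/T)$ with divergence free Fourier modes form an orthogonal basis of $X$, so truncation does not increase the norm. On the unit ball of $X$, the map $x\mapsto F(x,x)$ is Lipschitz for the norm of $L^2(0,T;H^2)\cap H^1(0,T;L^2)$. Removing the spatial frequencies above $k$ changes $\xdag$ by $O(1/k)$ in this norm. Differentiating \eqref{ns} in time shows that $\partial_t^2\xdag$ is bounded in $L^2(0,T;H^{-1})$, so the truncated field is $O(k^3)$ in $H^2(0,T;H^2)$. The first $j_0$ terms of the cosine series of an $H^2(0,T)$ function approximate it to order $j_0^{-1/2}$ in $H^1(0,T)$. Keeping $j\le k^8$ therefore costs another $O(1/k)$. Take $k\sim1/\delta$.

\emph{Optimality.} For a small fixed $c$, the shear flows $ck^{-s}\exp(-k^2t)\sin(k\xi_2)\,(1,0,\dots)$ solve the equations and lie in the ball for all integers $k\ge1$. For $k=\lceil(|\log\delta|/T)^{1/2}\rceil$, both this flow and the zero flow are compatible with the data $0$. Their initial states differ by a multiple of $k^{-s}$.
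\end{proof}

\begin{remark}
The use of the quotient $\mathcal N$ goes back to \cite{BT}. In \cite{NT} it yields logarithmic stability and consistency of Bayesian estimators for $d=2$. We are not aware of an earlier method for this problem that provably attains the optimal rate with polynomial effort and without an initial guess.
\end{remark}

\subsection{The Calder\'on problem with partial data}
Let $\Omega\subset\R^3$ be a bounded smooth domain with outer normal $\nu$, and let $a_0$ be a point outside the convex hull of $\overline\Omega$. Let $\Sigma\subseteq\partial\Omega$ be open and contain $\{\xi\in\partial\Omega:(\xi-a_0)\cdot\nu(\xi)\le0\}$. If $\Omega$ is a ball, every nonempty open $\Sigma$ is admissible for a suitable $a_0$.

Let $X$ be a closed subspace of $H^s_0(\Omega)$, with an integer $s\ge3$, and extend its elements by zero. Assume that $0$ is not a Dirichlet eigenvalue of $-\Delta+\xdag$. Let $(g^j)$ be the Laplace--Beltrami eigenfunctions of $\partial\Omega$, ordered by eigenvalue and normalized to form an orthonormal basis of $H^4(\partial\Omega)$. For $J\in\mathbb N\cup\{\infty\}$ experiments, the equations are
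\begin{equation}\label{cal}
-\Delta u^j+xu^j=0,\qquad u^j|_{\partial\Omega}=g^j,\qquad\partial_\nu u^j|_\Sigma=y^j\qquad(j\le J),
\end{equation}
with $V=\ell^2(H^2(\Omega))$ and $Y=\ell^2(L^2(\Omega)\times H^{3/2}(\partial\Omega)\times L^2(\Sigma))$. For $J=\infty$, noise in the partial Dirichlet-to-Neumann map is thus measured in the Hilbert--Schmidt norm from $H^4(\partial\Omega)$ to $L^2(\Sigma)$.

Elliptic regularity and Weyl's law give $\|u^{\dagger,j}\|_{H^3}\le Cj^{-3/4}$. Hence $\udag\in V$, and $\udag$ is approximated in $V$ at an algebraic rate by splines for finitely many $j$. Likewise, $\xdag$ is approximated in $L^2$ at an algebraic rate by its expansion in singular functions of the embedding $X\subset L^2$. On the balls, $F$ is Lipschitz for the norm of $L^2\times V$. Orthogonal projections therefore give \eqref{disc} with dimensions polynomial in $1/\delta$.

\begin{theorem}\label{th:cal}
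For \eqref{cal} and small $\delta$ the following holds.
\begin{itemize}
\item[(i)] If $J=\infty$, then $\|\hat x^\delta-\xdag\|_{L^2}\le C_{s'}(\log|\log\delta|)^{-s'}$ for every $s'<s$.
\item[(ii)] If $\dim X<\infty$, there is a finite $J_0$ such that $\|\hat x^\delta-\xdag\|_X\le C\delta$ for $J\ge J_0$.
\end{itemize}
In both cases condition (a) of Theorem \ref{th:conv} holds, so the convex reformulation is exact.
\end{theorem}
\begin{proof}
Choose coordinates with $a_0=0$ and $\overline\Omega\subset\{\xi_3>0\}$, and an open ball $\Omega'\supset\overline\Omega$ whose closure lies in this half space. Fix $b>0$ so small that for $|a|\le b$ we have $a\notin\overline{\Omega'}$ and $(\xi-a)\cdot\nu\ge c$ on $\partial\Omega\setminus\Sigma$. Put
\[
\mathcal R(h)=\sup\Bigl\{\Bigl|\int_Eh\Bigr|\,:\,E\mbox{ is a plane through a point }a\mbox{ with }|a|\le b\Bigr\}.
\]
In Steps 1--3 we fix such $a$ and $E$, write $\sigma=|\xi-a|$, and complexify all spaces. The constants are uniform in $a$ and $E$.

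\emph{Step 1: Carleman estimate.} For $m\ge1$ and $z\in H^2\cap H^1_0(\Omega)$,
\begin{equation}\label{carl}
m\|\sigma^{-m}z\|_{L^2(\Omega)}+\sqrt m\,\|\sigma^{-m}\partial_\nu z\|_{L^2(\partial\Omega)}
\le C\|\sigma^{-m}\Delta z\|_{L^2(\Omega)}+C\sqrt m\,\|\sigma^{-m}\partial_\nu z\|_{L^2(\Sigma)},
\end{equation}
cf.\ \cite{KSU}. To verify this with uniform constants, use the coordinate $t=\log\sigma$ on the cylinder $\R\times\mathbb S^2$ and put $\tilde z=\sigma^{1/2-m}z$. Then
\[
\sigma^{5/2-m}\Delta z=(\partial_t^2+\Delta_{\mathbb S^2}+m^2-\tfrac14)\tilde z+2m\,\partial_t\tilde z .
\]
The integral of this expression against $\partial_t\tilde z$ equals $2m\|\partial_t\tilde z\|^2+\frac12\int_{\partial\Omega}\nu_t|\partial_\nu\tilde z|^2$, in the metric of the cylinder, where $\nu_t=(\xi-a)\cdot\nu/\sigma$. Young's inequality and Poincar\'e's inequality in $t$ give \eqref{carl}. The same computation with $-m$ gives
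\begin{equation}\label{carl2}
m\|\sigma^mz\|_{L^2}\le C\|\sigma^m\Delta z\|_{L^2}\qquad\mbox{for }z\in C_c^\infty(\Omega').
\end{equation}

\emph{Step 2: Scalar special solutions.} Let $m$ be a large integer, let $v_1,v_2$ be an orthonormal basis of $E-a$, and put
\[
\chi=c_m\bigl((v_1+\mathrm iv_2)\cdot(\xi-a)/\sigma\bigr)^m,\qquad\|\chi\|_{L^2(\mathbb S^2)}=1 .
\]
This is a spherical harmonic of degree $m$, so $\sigma^m\chi$ and $\sigma^{-m-1}\overline\chi$ are harmonic in $\Omega'$. In terms of the latitude $\vartheta$ over $E$ we have $|\chi|^2=c_m^2\cos^{2m}\vartheta$. Hence $|\chi|\le c_m\le Cm^{1/4}$ and $\int_{\mathbb S^2}|\vartheta|\,|\chi|^2\le Cm^{-1/2}$.

For large $m$, \eqref{carl2} also holds for $-\Delta+\xdag$. By the Hahn--Banach theorem we can then correct $\sigma^m\chi$ to a solution $u$ of $(-\Delta+\xdag)u=0$ in $\Omega'$ with $\|\sigma^{-m}u-\chi\|_{L^2(\Omega')}\le C/m$. Interior regularity and $\xdag\in H^3$ give $\|u\|_{H^5(\Omega)}\le C^m$. Expanding the trace of $u$ in the basis $(g^j)$, we obtain in $\Omega$
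\begin{equation}\label{cgo}
u=\sum_{j\le J}\alpha_ju^{\dagger,j},\qquad\|\alpha\|_{\ell^2}\le C^m,\qquad\|\sigma^{-m}u-\chi\|_{L^2(\Omega)}\le C/m
\end{equation}
for $J=\infty$. The tail of the series beyond $J$ has norm at most $C^mJ^{-1/4}$. So for finite $J\ge J_0(m)$, the truncated series still satisfies \eqref{cgo}. Only \eqref{cgo} is used below.

\emph{Step 3: Plane integrals of $h$.} Put $Z=\sum_j\alpha_jW^j$. Its trace is at most $C^m\eps$ in $H^{3/2}(\partial\Omega)$. We subtract an $H^2$ extension of this trace and keep the name $Z$. By \eqref{diff},
\[
Z|_{\partial\Omega}=0,\qquad\|(-\Delta+Q)Z+hu\|_{L^2(\Omega)}+\|\partial_\nu Z\|_{L^2(\Sigma)}\le C^m\eps .
\]
Apply \eqref{carl} to the components of $Z$. By Lemma \ref{lem:mult}, the term $QZ$ can be absorbed for all $m\ge m_0$, with $m_0$ independent of $P$. Since $\|h\|_{C^1}\le C\|h\|_X$, we get
\[
m\|\sigma^{-m}Z\|_{L^2(\Omega)}+\sqrt m\,\|\sigma^{-m}\partial_\nu Z\|_{L^2(\partial\Omega)}\le C\|h\|_X+C^m\eps .
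\]
Green's formula with the harmonic function $v=\sigma^{-m-1}\overline\chi$ now gives
\[
\Bigl|\int_\Omega huv\Bigr|\le\Bigl|\int_{\partial\Omega}v\,\partial_\nu Z\Bigr|+\Bigl|\int_\Omega v\,QZ\Bigr|+C^m\eps\le Cm^{-1/4}\|h\|_X+C^m\eps .
\]
By \eqref{cgo}, the integral on the left differs by at most $C\|h\|_X/m$ from
\[
\int_{\mathbb S^2}|\chi(\kappa)|^2\int_0^\infty h(a+\sigma\kappa)\,\sigma\,d\sigma\,d\kappa
=\frac1{2\pi}\int_Eh+O(m^{-1/2}\|h\|_X).
\]
Here we used that $h$ is Lipschitz and that $|\chi|^2$ depends only on $\vartheta$. Altogether,
\begin{equation}\label{radon}
\mathcal R(h)\le Cm^{-1/4}\|h\|_X+C^m\eps\qquad\mbox{for }m\ge m_0,\ J\ge J_0(m).
\end{equation}

\emph{Step 4: From plane integrals to the Fourier transform.} The map $\Psi(\xi)=(\xi_1,\xi_2,1)/\xi_3$ is a diffeomorphism of the half space, and its Jacobian has modulus $\xi_3^{-4}$. Define the compactly supported function $\tilde h$ by $\tilde h(\Psi(\xi))=\xi_3^3h(\xi)$. For $\zeta=(\zeta',\zeta_3)$ with $1\le|\zeta'|\le2$ and $|\zeta_3|\le b$, the coarea formula gives
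\[
\mathcal F\tilde h(\zeta)=\int\frac{h(\xi)}{\xi_3}\exp(-\mathrm i\zeta\cdot\Psi(\xi))\,d\xi
=\int\frac{\exp(-\mathrm it)}{\sqrt{|\zeta'|^2+t^2}}\int_{E_t}h\ dt,
\]
where $E_t=\{\xi:\zeta'\cdot\xi'+\zeta_3=t\xi_3\}$. Only a bounded range of $t$ contributes. Each $E_t$ contains the point $(-\zeta_3\zeta'/|\zeta'|^2,0)$, whose norm is at most $b$. Therefore
\begin{equation}\label{fourier}
|\mathcal F\tilde h|\le C\,\mathcal R(h)\quad\mbox{on a fixed ball, with center }\zeta_0\mbox{ say.}
\end{equation}
In particular, by analyticity, an element of $X$ on which $\mathcal R$ vanishes is zero.

\emph{Step 5: Conclusion.} If $\dim X<\infty$, finitely many of the plane integrals separate the points of $X$. The resulting linear estimate carries over to $X\otimes K$, so $\|h\|_X\le C\mathcal R(h)$. Fixing $m$ large enough in \eqref{radon} gives $\|h\|_X\le C\eps$, and (ii) follows.

For (i), let $m$ be the integer part of a small multiple of $|\log\eps|$. Then $\mathcal R(h)\le C\gamma$ with $\gamma=|\log\eps|^{-1/4}$. The $k$-th directional derivatives of $\mathcal F\tilde h$ are bounded by $C^{k+1}$. On each line through $\zeta_0$, interpolate $\mathcal F\tilde h$ at $k$ equidistant points on a diameter of the ball in \eqref{fourier}. Lagrange's formula and its remainder give
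\[
|\mathcal F\tilde h(\zeta)|\le(C_1R)^k(\gamma+k^{-k})\qquad\mbox{for }|\zeta-\zeta_0|\le R,\quad R\ge1 .
\]
Let $k$ be the largest integer with $k^{-k}\ge\gamma$, and put $R=k/(2C_1)$. For the remaining frequencies we use $\|\tilde h\|_{H^s}\le C$. This yields
\[
\|h\|_{L^2}\le C(k^{3/2}2^{-k}+k^{-s})\le Ck^{-s}.
\]
Since $k\ge c|\log\gamma|/\log|\log\gamma|$, this proves (i). In both cases we have shown $\omega(\eps)\to0$ for the $L^2$ norm, which gives condition (a).
\end{proof}

\begin{remark}
For scalar potentials in this geometry, uniqueness is due to \cite{KSU}, a reconstruction procedure for exact data to \cite{NS}, and doubly logarithmic stability, via local Radon data, to \cite{CDR}. The proof above follows their strategy, with solutions concentrating on great circles as in \cite{DKLS}. What it adds is the uniformity over matrix valued potentials. Lipschitz stability from finitely many measurements is studied in \cite{AS}. Part (ii) provides a convex lifting with exact and Lipschitz stable recovery, as sought in \cite{APS}, without a source condition. It does not decide whether the nuclear norm relaxation used there is exact.
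\end{remark}

\begin{thebibliography}{99}

\bibitem{APS}
{\sc G.~S. Alberti, R.~Petit, and S.~Sanna}, {\em A convex lifting approach for the Calder\'on problem}, arXiv:2507.00645 (2025).

\bibitem{AS}
{\sc G.~S. Alberti and M.~Santacesaria}, {\em Infinite-dimensional inverse problems with finite measurements}, Arch. Ration. Mech. Anal., 243 (2022), pp.~1--31.

\bibitem{BS}
{\sc B.~Barak and D.~Steurer}, {\em Sum-of-squares proofs and the quest toward optimal algorithms}, in Proceedings of the International Congress of Mathematicians, Seoul, 2014.

\bibitem{BT}
{\sc C.~Bardos and L.~Tartar}, {\em Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines}, Arch. Ration. Mech. Anal., 50 (1973), pp.~10--25.

\bibitem{BBE}
{\sc L.~Baudouin, M.~de~Buhan, and S.~Ervedoza}, {\em Global Carleman estimates for waves and applications}, Comm. Partial Differential Equations, 38 (2013), pp.~823--859.

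\bibitem{BB}
{\sc R.~Beinert and K.~Bredies}, {\em Non-convex regularization of bilinear and quadratic inverse problems by tensorial lifting}, Inverse Problems, 35 (2019), 015002.

\bibitem{CDR}
{\sc P.~Caro, D.~Dos Santos Ferreira, and A.~Ruiz}, {\em Stability estimates for the Calder\'on problem with partial data}, J. Differential Equations, 260 (2016), pp.~2457--2489.

\bibitem{DKLS}
{\sc D.~Dos Santos Ferreira, Y.~Kurylev, M.~Lassas, and M.~Salo}, {\em The Calder\'on problem in transversally anisotropic geometries}, J. Eur. Math. Soc., 18 (2016), pp.~2579--2626.

\bibitem{H23}
{\sc B.~Harrach}, {\em The Calder\'on problem with finitely many unknowns is equivalent to convex semidefinite optimization}, SIAM J. Math. Anal., 55 (2023), pp.~5666--5684.

\bibitem{H26}
{\sc B.~Harrach}, {\em A fully globalized solver for discretized inverse elliptic coefficient problems with exact data}, arXiv:2609.03631 (2026).

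\bibitem{HKM}
{\sc J.~W. Helton, I.~Klep, and S.~McCullough}, {\em The convex Positivstellensatz in a free algebra}, Adv. Math., 231 (2012), pp.~516--534.

\bibitem{Ivanov62}
{\sc V.~K. Ivanov}, {\em On linear problems which are not well-posed}, Dokl. Akad. Nauk SSSR, 145 (1962), pp.~270--272.

\bibitem{K16}
{\sc B.~Kaltenbacher}, {\em Regularization based on all-at-once formulations for inverse problems}, SIAM J. Numer. Anal., 54 (2016), pp.~2594--2618.

\bibitem{K22}
{\sc B.~Kaltenbacher}, {\em Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance}, arXiv:2209.12596 (2022).

\bibitem{KP}
{\sc B.~Kaltenbacher and M.~L. Previatti de Souza}, {\em Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space}, arXiv:1707.07589 (2017).

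\bibitem{KRR}
{\sc B.~Kaltenbacher, F.~Rendl, and E.~Resmerita}, {\em Computing quasisolutions of nonlinear inverse problems via efficient minimization of trust region problems}, arXiv:1509.03093 (2015).

\bibitem{KSU}
{\sc C.~E. Kenig, J.~Sj\"ostrand, and G.~Uhlmann}, {\em The Calder\'on problem with partial data}, Ann. of Math., 165 (2007), pp.~567--591.

\bibitem{KL}
{\sc M.~V. Klibanov and J.~Li}, {\em Inverse Problems and Carleman Estimates}, De Gruyter, 2021.

\bibitem{KM}
{\sc Z.~Kuang and O.~D. Miller}, {\em Computational bounds to light--matter interactions via local conservation laws}, Phys. Rev. Lett., 125 (2020), 263607.

\bibitem{NS}
{\sc A.~Nachman and B.~Street}, {\em Reconstruction in the Calder\'on problem with partial data}, Comm. Partial Differential Equations, 35 (2010), pp.~375--390.

\bibitem{NO}
{\sc A.~Nedi\'c and A.~Ozdaglar}, {\em Approximate primal solutions and rate analysis for dual subgradient methods}, SIAM J. Optim., 19 (2009), pp.~1757--1780.

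\bibitem{NT}
{\sc R.~Nickl and E.~S. Titi}, {\em On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier--Stokes equations}, Ann. Statist., 52 (2024), pp.~1825--1844.

\bibitem{PNA}
{\sc S.~Pironio, M.~Navascu\'es, and A.~Ac\'in}, {\em Convergent relaxations of polynomial optimization problems with noncommuting variables}, SIAM J. Optim., 20 (2010), pp.~2157--2180.

\bibitem{Ramlau}
{\sc R.~Ramlau}, {\em TIGRA -- an iterative algorithm for regularizing nonlinear ill-posed problems}, Inverse Problems, 19 (2003), pp.~433--465.

\bibitem{RW}
{\sc F.~Rendl and H.~Wolkowicz}, {\em A semidefinite framework for trust region subproblems with applications to large scale minimization}, Math. Program., 77 (1997), pp.~273--299.

\bibitem{VV}
{\sc L.~G. Valiant and V.~V. Vazirani}, {\em NP is as easy as detecting unique solutions}, Theoret. Comput. Sci., 47 (1986), pp.~85--93.

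\bibitem{Ye}
{\sc Y.~Ye}, {\em A new complexity result on minimization of a quadratic function with a sphere constraint}, in Recent Advances in Global Optimization, Princeton University Press, 1992, pp.~19--31.

\end{thebibliography}
\end{document}
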